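# Non-Equilibrium Random Matrix Theory: Limits of the Coulomb Gas Description

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter bounds how accurately a Coulomb gas can describe Dyson Brownian motion started from a fixed $N\times N$ matrix, for $\beta=1,2,4$. Pedro and Westphal encode the initial matrix in a single linear potential. For the probability that the spectrum lies in an interval, we prove that their potential has the smallest worst-case logarithmic error of all one-body potentials, and we compute this error exactly. With $k$-body interactions, the worst-case error on a bounded spectral range can be reduced to $O(N^2/k)$. This order is optimal, for $k$ up to a fixed fraction of $N$, if the initial spectrum has a macroscopic gap in its bulk and the range is wide enough. Finally, for bounded initial spectra with variance bounded below, no one-body gas converges to the true eigenvalue law in total variation at a fixed time.

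---

**I. Introduction.** Random Matrix Theory owes much of its computational power to the fact that, in equilibrium, the eigenvectors can be integrated out. What remains is a Coulomb gas: $N$ charges on a line that repel logarithmically and feel an external potential. Probabilities of rare spectra then become problems in electrostatics. In this way Dean and Majumdar [1] found the probability that all eigenvalues of a Gaussian matrix lie above a wall, or between two walls.

One would like the same picture out of equilibrium, where a matrix relaxes from a given initial value by Dyson Brownian motion (DBM) [2]. Pedro and Westphal [3] proposed one. They replace the initial matrix by its mean eigenvalue, which adds a linear potential to the static gas, and obtain transition probabilities in closed form. The natural refinements are to choose a better potential, or to add interactions among a few eigenvalues at a time. We ask how much such refinements can gain.

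The exact eigenvalue law contains a spherical integral [4]. Its large $N$ limit is given by a variational problem, found by Matytsin and established by Guionnet and Zeitouni [5]; the derivatives of this limit are studied in [6]. For one wall and $\beta=2$, an equivalent matrix model was solved in the planar limit in [7]. Deviations of a single extreme eigenvalue are treated in [8]. These works evaluate the true ensemble. We know of no earlier lower bound on its distance from all Coulomb gases, with potentials that may be irregular and may depend on $N$.

We prove three such bounds. In Section III we show that the linear potential cannot be improved at all in the worst case over intervals. In Section IV we construct $k$-body gases with error $O(N^2/k)$ on a bounded range, and give gapped initial spectra for which this is optimal. In Section V we show, for bounded initial spectra of non-vanishing variance, that one-body gases also fail on events of probability of order one.

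**II. Dyson Brownian motion.** Let $N\ge2$, and let $\mathcal H$ be the space of self-adjoint $N\times N$ matrices with real, complex or quaternion entries ($\beta=1,2,4$). It carries the inner product $\langle X,Y\rangle=\mathrm{Re}\,\mathrm{tr}\,XY$ with norm $|X|$. We write $\|X\|$ for the operator norm. Let $G\in\mathcal H$ have density proportional to $e^{-\kappa|G|^2/2}$, where $\kappa=\beta N/2$, so that the static spectrum fills $[-2,2]$.

At a given time, DBM started from $M_0$ has the law of
$$M=qM_0+\sqrt{1-q^2}\,G ,$$
where $q\in(0,1)$ decays exponentially with time. We take $M_0$ deterministic and not a multiple of the identity. Let $m$ and $\sigma_0^2$ be the mean and variance of its eigenvalues, and set
$$X=\frac{M-qm}{\sqrt{1-q^2}}=A+G,\qquad A=\frac{q(M_0-m)}{\sqrt{1-q^2}} .$$
Then $\mathrm{tr}A=0$. We shall use
$$K=\|A\|,\qquad v=\frac{|A|^2}{N}=\frac{q^2\sigma_0^2}{1-q^2},\qquad D=\frac{\kappa|A|^2}{2}=\frac{\beta N^2v}{4}.$$

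Let $P$ and $P_0$ be the eigenvalue laws of $X$ and $G$. In these variables *the linear potential approximation of* [3] *is the replacement of $P$ by $P_0$.* Write $X=U\,\mathrm{diag}(\lambda)\,U^*$ and $\tilde A=U^*AU$. Integration over Haar measure gives
$$\frac{dP}{dP_0}=e^{H(\lambda)-D},\qquad H(\lambda)=\ln\int \exp\Big(\kappa\sum_i\lambda_i\tilde A_{ii}\Big)dU. \tag{1}$$
The function $H$ is smooth, symmetric and convex, with
$$\partial_iH=\kappa\,\mathbb E[\tilde A_{ii}\mid\lambda],\qquad \partial_i\partial_jH=\kappa^2\,\mathrm{Cov}(\tilde A_{ii},\tilde A_{jj}\mid\lambda). \tag{2}$$
Since $\mathrm{tr}A=0$, it is invariant under a common shift of the $\lambda_i$, and it vanishes when they all coincide. Moreover
$$0\le H(\lambda)\le\kappa K\sum_i|\lambda_i|, \tag{3}$$
where the lower bound is Jensen's inequality.

A *one-body gas* is a probability law with density proportional to
$$\prod_{i<j}|\lambda_i-\lambda_j|^\beta\; e^{-\sum_iV(\lambda_i)} .$$
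Here $V:\mathbb R\to(-\infty,\infty]$ is any measurable function. It may depend on $N$, $q$ and $M_0$.

**III. Optimality of the linear potential.** For an interval $I$ of positive, possibly infinite, length, let $Q(I)$ be the probability under $Q$ that all eigenvalues lie in $I$. Define
$$\mathcal E(Q)=\sup_I|\ln P(I)-\ln Q(I)| .$$

We first bound $\mathcal E(P_0)$. The matrices with spectrum in $I$ form a convex set. Marginals of log-concave functions are log-concave [9], so $\ln P(I)$ is a concave function of $A$. It is invariant under conjugation of $A$, and $\int UAU^*dU=0$. Hence $P(I)\le P_0(I)$. Together with (1) and (3) this gives
$$e^{-D}P_0(I)\le P(I)\le P_0(I), \tag{4}$$
so $\mathcal E(P_0)\le D$.

Now let $Q$ be any one-body gas. Absorbing the normalisation, write $dQ/dP_0=\prod_ig(\lambda_i)$ with $g\ge0$. Almost every $x$ is a point of approximate continuity of $g$. Fix such an $x$ and let $I_h=[x-h,x+h]$.

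Condition $P_0$ on the spectrum lying in $I_h$. The variables $(\lambda_i-x)/h$ then have a joint density that stays bounded as $h\to0$, so each $g(\lambda_i)$ tends to $g(x)$ in probability. Fatou's lemma, and Eq. (1) with $H(x,\dots,x)=0$, give
$$\liminf_{h\to0}\frac{Q(I_h)}{P_0(I_h)}\ge g(x)^N,\qquad \lim_{h\to0}\frac{P(I_h)}{P_0(I_h)}=e^{-D}.$$
Thus $g^N\le e^{\mathcal E(Q)-D}$ almost everywhere, and therefore
$$\frac{dQ}{dP_0}\le e^{\mathcal E(Q)-D}.$$
Both laws have total mass one. It follows that $\mathcal E(Q)\ge D$, with equality only if $Q=P_0$. We have proved:

**Theorem 1.** *For all $N\ge2$, $q\in(0,1)$ and $M_0$, every one-body gas $Q$ satisfies*
$$\mathcal E(Q)\ \ge\ \frac{\beta N^2}{4}\,\frac{q^2\sigma_0^2}{1-q^2}.$$
*Equality holds if and only if $Q=P_0$, the gas with the linear potential.*

By (4), the rate function computed from the linear potential, in units of $\beta N^2$, is a lower bound on the true one and is off by at most $v/4$.

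The linear potential already approaches its full error on the half-lines $I=[\zeta,\infty)$ studied in [3]. To see this, put $\lambda_i=\zeta+y_i/\zeta$. The conditional weight of $y\ge0$ under $P_0$ is
$$\prod_{i<j}|y_i-y_j|^\beta\exp\Big(-\kappa\sum_i y_i-\frac{\kappa|y|^2}{2\zeta^2}\Big),$$
and $H(\lambda)=H(y/\zeta)$. By (3) and dominated convergence, $P(I)/P_0(I)\to e^{-D}$ as $\zeta\to\infty$.

**IV. Many-body interactions.** A smaller worst-case error requires new interactions. Fix $R>0$ and let $P_R$ be $P$ conditioned on $[-R,R]^N$. A *$k$-body gas* is a probability law $Q$ on this box with
$$\frac{dQ}{dP_0}=e^{W},\qquad W=\sum_{i_1<\dots<i_k}u(\lambda_{i_1},\dots,\lambda_{i_k}),$$
where $u$ is any real symmetric measurable function. We now test against all events $E$ of positive measure in the box:
$$\mathcal E_k=\inf_Q\sup_E|\ln P_R(E)-\ln Q(E)| .$$
The supremum equals the essential supremum of $|\ln dP_R/dQ|$. Normalising a weight at most doubles a uniform error in its logarithm. Hence
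$$\inf_W\|H-W\|_\infty\le\mathcal E_k\le2\inf_W\|H-W\|_\infty, \tag{5}$$
where $W$ runs over all $k$-body sums.

*The construction.* We smooth $H$ with a band-limited kernel and then take a Taylor polynomial. In one variable this is the classical method of Jackson and Bernstein [10]. That many probabilities can be resolved at once at no extra cost in degree is familiar from quantum amplitude estimation [11]. To obtain a bound without logarithmic losses, we need $H$ to be Lipschitz in a very weak norm.

Put $\lambda_i=-R+2Rx_i$, and let $\nu=N^{-1}\sum_i\delta_{x_i}$, a measure on $[0,1]$. Define
$$\Phi(\nu)=\frac{H(\lambda)}{\beta N^2KR},\qquad \|\nu\|_*=\sup_{0\le y\le1}\Big|\int(x-y)_+\,d\nu(x)\Big| .$$
By (3), $0\le\Phi\le1$.

Take two configurations $x,x'$, each in decreasing order. The identity
$$\sum_{i\le n}x_i=\min_{0\le y\le1}\Big\{ny+\sum_i(x_i-y)_+\Big\}$$
shows that all partial sums of $x-x'$ are at most $N\|\nu-\nu'\|_*$ in absolute value. Since $H$ is symmetric and convex, $\partial_iH(\lambda)$ is non-increasing in $i$. By (2) it lies in $[-\kappa K,\kappa K]$. Convexity and summation by parts give
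$$H(\lambda)-H(\lambda')\le2R\sum_i\partial_iH(\lambda)\,(x_i-x_i')\le 6R\kappa KN\|\nu-\nu'\|_* .$$
Therefore
$$|\Phi(\nu)-\Phi(\nu')|\le3\|\nu-\nu'\|_* . \tag{6}$$
Extend $\Phi$ to all finite signed measures by taking $\inf_{\nu'}\{\Phi(\nu')+3\|\nu-\nu'\|_*\}$ over empirical $\nu'$ and truncating to $[0,1]$. The extension still satisfies (6).

For $0\le j<k$ and $0\le l<2^j$, let $\chi_{jl}$ be the Haar function equal to $-1$ on the left half of $[l2^{-j},(l+1)2^{-j})$, to $+1$ on its right half, and to zero elsewhere. For a real vector $b=(b_{jl})$ set
$$\nu_b=\Big(1+\sum_{j,l}2^jb_{jl}\chi_{jl}\Big)dx,\qquad f(b)=\Phi(\nu_b).$$
Let $b_{jl}(\nu)=N^{-1}\sum_i\chi_{jl}(x_i)$, ignoring the null set where some $x_i=1$. Then $\nu_{b(\nu)}$ is $\nu$ spread uniformly over cells of length $2^{-k}$. Consequently
$$|f(b(\nu))-\Phi(\nu)|\le3\cdot2^{-k},\qquad \sum_l|b_{jl}(\nu)|\le1\ \text{ for each } j. \tag{7}$$

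Let $Z_{jl}$ be independent, with density proportional to $(\sin(z/4)/z)^4$. This density is even, has finite variance, and has Fourier transform supported in $[-1,1]$. Put $T_j=2^{-j/4}k/40$, so that $\sum_jT_j\le k/6$, and define
$$\tilde f(b)=\mathbb E\,f\big((b_{jl}+Z_{jl}/T_j)_{j,l}\big).$$

As $y$ crosses the support of $\chi_{jl}$, the integral $\int(x-y)_+2^j\chi_{jl}\,dx$ decreases monotonically from $2^{-j}/4$ to $0$. Hence
$$\Big\|\sum_lZ_{jl}2^j\chi_{jl}\,dx\Big\|_*=\frac{2^{-j}}4\max_n\Big|\sum_{l\ge n}Z_{jl}\Big| .$$
By Doob's inequality the expectation of this is at most $C2^{-j/2}$. Equation (6) then gives
$$|\tilde f-f|\le C\sum_j\frac{2^{-j/2}}{T_j}\le\frac{C'}{k}, \tag{8}$$
with absolute constants.

Bernstein's inequality [10] states that a bounded function on $\mathbb R$ with spectrum in $[-T,T]$ obeys $\|F'\|_\infty\le T\|F\|_\infty$. Apply it to $\tilde f$ repeatedly, in each variable. With (7) this yields
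$$\big\|(b(\nu)\cdot\nabla)^{k+1}\tilde f\big\|_\infty\le\Big(\sum_{j,l}T_j|b_{jl}(\nu)|\Big)^{k+1}\le(k/6)^{k+1}.$$
So at $b(\nu)$, the Taylor polynomial of $\tilde f$ of degree $k$ about the origin has error at most $(k/6)^{k+1}/(k+1)!\le2^{-k}$.

A polynomial of degree $k$ in the $b_{jl}(\nu)$ is a symmetric sum of terms that each involve at most $k$ eigenvalues. It is therefore a $k$-body sum. Combining this with (5), (7) and (8) gives
$$\mathcal E_k\le C\beta KR\,N^2/k. \tag{9}$$

*The obstruction.* Let $a_1\ge\dots\ge a_N$ be the eigenvalues of $A$. Suppose that for some $\gamma\in(0,\frac12]$ and some index $n_0$,
$$\gamma N\le n_0\le(1-\gamma)N,\qquad a_{n_0}-a_{n_0+1}\ge\gamma K,\qquad KR\ge\frac8\gamma\ln\frac{48}\gamma . \tag{10}$$
Let $H_n$ be the value of $H$ when $n$ eigenvalues sit at $R$ and the others at $-R$. Then
$$e^{H_n}=\mathbb E\,e^{\beta NR\langle A,\Pi_n\rangle},$$
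where $\Pi_n$ is a uniformly random projection of rank $n$. We show that $H_n$ has a corner at $n_0$.

One obtains $\Pi_{n+1}$ from $\Pi_n$ by adding the projection on a uniform unit vector $\psi\in\ker\Pi_n$. In particular $|H_{n+1}-H_n|\le\beta NRK$.

If $n<n_0$, counting dimensions shows that $\ker\Pi_n$ contains a unit vector $e$ with $e^*Ae\ge a_{n_0}$. A unit sphere in real dimension at most $\beta N$ has a $\theta$-net of at most $(3/\theta)^{\beta N}$ points. Thus $|\psi-e|\le\theta$ with probability at least $(\theta/3)^{\beta N}$, and on this event $\psi^*A\psi\ge a_{n_0}-2K\theta$. It follows that
$$H_{n+1}-H_n\ge\beta NR(a_{n_0}-2K\theta)-\beta N\ln(3/\theta)\qquad(n<n_0).$$
If $n>n_0$, the range of $\Pi_n$ contains a unit vector with $e^*Ae\le a_{n_0+1}$. Removing a uniform direction from the range gives, in the same way,
$$H_{n}-H_{n-1}\le\beta NR(a_{n_0+1}+2K\theta)+\beta N\ln(3/\theta)\qquad(n>n_0).$$

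Take $\theta=\gamma/16$ and $\bar a=(a_{n_0}+a_{n_0+1})/2$. Summing the increments and using (10), we find
$$\frac\gamma4|d|\ \le\ \varphi(d):=\frac{H_{n_0}+\beta NR\,\bar a\,d-H_{n_0+d}}{\beta NKR}\ \le\ 2|d|. \tag{11}$$

Suppose now that $\|H-W\|_\infty<\varepsilon$ for a $k$-body sum $W$. For almost every choice of points $\lambda_i^\pm$ near $\pm R$, the bound holds at all $2^N$ configurations $(\lambda_1^\pm,\dots,\lambda_N^\pm)$. On these configurations $W$ is a multilinear polynomial of degree at most $k$ in the signs. Its average over sign patterns with $n$ plus signs is a polynomial in $n$ of degree at most $k$; this is the Minsky–Papert symmetrisation [12]. Since $H$ is continuous, we may take the points close enough to $\pm R$ that this polynomial is within $\varepsilon$ of every $H_n$. So $\varphi$ is within $\varepsilon/(\beta NKR)$ of a polynomial of degree at most $k$.

We bound this distance from below by a divided difference, in the manner of the dual polynomials for symmetric Boolean functions [13]. Let $L=\lceil80/\gamma\rceil$ and
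$$\Omega(s)=s(1-s^2)\Big(1-\frac{s^2}{L^2}\Big)\prod_{j=1}^k\Big(1-\frac{s^2}{4j^2L^2}\Big).$$
At each root $s$ put $w_s=1/\Omega'(s)$. Then $\sum_sw_s\,p(s)=0$ for every polynomial $p$ of degree at most $k$. We use $\prod_j(1-1/4j^2)\ge2/\pi$ and
$$|\Omega'(2jL)|=(4j^2L^2-1)(4j^2-1)\frac{(k+j)!\,(k-j)!}{k!^2}.$$
These give
$$w_0=1,\qquad -1\le w_{\pm1}\le-\tfrac12,\qquad |w_{\pm L}|\le\frac2{L^2},\qquad |w_{\pm2jL}|\le\frac1{9j^4L^2}.$$
Hence $\sum_s|w_s|\le5$ and $\sum_{|s|>1}|s\,w_s|\le5/L$.

For $k\le\gamma N/(2L)$ put $d_0=\lfloor\gamma N/(2kL)\rfloor\ge\gamma N/(4kL)$. All the points $sd_0$ lie in the domain of $\varphi$, and (11) gives
$$-\sum_sw_s\,\varphi(sd_0)\ge\Big(\frac\gamma4-\frac{10}L\Big)d_0\ge\frac{\gamma d_0}8 .$$
Therefore $\varepsilon\ge\beta NKR\,\gamma d_0/40$. With (5) and (9) we have proved:

**Theorem 2.** *There is an absolute constant $C$ such that, for every initial matrix, every $q\in(0,1)$, every $R>0$ and all $1\le k\le N$,*
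$$\mathcal E_k\le C\,\beta KR\,\frac{N^2}{k}.$$
*If (10) holds, $L=\lceil80/\gamma\rceil$ and $1\le k\le\gamma N/(2L)$, then also*
$$\mathcal E_k\ge\frac{\gamma^2}{160L}\,\beta KR\,\frac{N^2}{k}.$$

For example, let $N$ be even and let $M_0$ have half its eigenvalues at $+1$ and half at $-1$. Then (10) holds with $\gamma=\frac12$ at any given time once $R$ is large, and for any given $R$ at short times. In this example a sequence of $k$-body gases can reproduce all log-probabilities up to $o(N^2)$ if and only if $k\to\infty$.

Some hypothesis on the spectrum is needed for the lower bound. Take $\beta=2$ and equally spaced eigenvalues $a_j=\frac{2\epsilon}N(\frac{N+1}2-j)$. The formula of [4] gives the well-known expression (see [14])
$$H=\sum_{i<j}h(\lambda_i-\lambda_j),\qquad h(x)=\ln\frac{\sinh\epsilon x}{\epsilon x}, \tag{12}$$
so that $\mathcal E_2=0$.

**V. Typical spectra: the total variation distance.** The preceding lower bounds use very unlikely spectra. A potential tuned to the typical spectrum might still be expected to get all events of appreciable probability right. We now rule this out.

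In this section the eigenvalues are ordered, and each may have its own potential. Thus $Q$ is any law with density proportional to
$$\prod_{i<j}|\lambda_i-\lambda_j|^\beta\; e^{-\sum_iV_i(\lambda_i)},\qquad\lambda_1<\dots<\lambda_N, \tag{13}$$
with measurable $V_i:\mathbb R\to(-\infty,\infty]$. We assume
$$K\le K_0,\qquad v\ge rK^2, \tag{14}$$
for fixed $K_0,r>0$. The ratio $v/K^2$ does not depend on time. All constants, and the meaning of "$N$ large", depend only on $K_0$ and $r$.

The plan is to move the eigenvalues on the two sides of a point independently, by distances of order $1/N$. Such moves change $P$ only mildly, as in the change-of-variables method for log-gases [15]. The mixed difference under the two moves annihilates every sum $\sum_iV_i(\lambda_i)$; this is the classical rectangle test for additivity [16]. The main task is to show that it does not annihilate $H$.

We use the following standard Gaussian facts [17].

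* For Lipschitz $F:\mathcal H\to\mathbb R$, one has $\mathrm{Var}F\le\kappa^{-1}\mathbb E|\nabla F|^2$ and $\|F-\mathbb EF\|_{L^8}\le C\,\mathrm{Lip}(F)/\sqrt\kappa$.
* The moments of $\|G\|$ are bounded uniformly in $N$, and $\mathbb E(\|G\|-3)_+^2\le Ce^{-cN}$.
* Let a function $F$ and a vector field $Y$ be locally Lipschitz with polynomially bounded derivatives. Put $\nabla^*Y=\kappa\langle G,Y\rangle-\mathrm{div}\,Y$. Then
$$\mathbb E\langle\nabla F,Y\rangle=\mathbb E[F\,\nabla^*Y],\qquad \mathbb E(\nabla^*Y)^2\le\kappa\,\mathbb E|Y|^2+\mathbb E\|\nabla Y\|_{\rm HS}^2 . \tag{15}$$

For Lipschitz $\xi:\mathbb R\to\mathbb R$, the map $X\mapsto\xi(X)$ has the same Lipschitz constant in the norm $|\cdot|$. In the eigenbasis of $X$, its derivative multiplies the $(i,j)$ entry by the divided difference $\xi[\lambda_i,\lambda_j]$, read as $\xi'(\lambda_i)$ when $i=j$.

Define
$$F_\xi=\langle A,\xi(X)\rangle,\qquad \mathcal C(\xi,\eta)=\mathrm{Cov}(F_\xi,F_\eta\mid\lambda),\qquad B(\xi,\eta)=\mathbb E\,\mathcal C(\xi,\eta).$$
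The form $B$ is positive semidefinite. It is unchanged when constants are added to $\xi$ or $\eta$, because $\mathrm{tr}A=0$. By (2),
$$\kappa^2\,\mathcal C(\xi,\eta)=\sum_{i,j}\xi(\lambda_i)\,\eta(\lambda_j)\,\partial_i\partial_jH . \tag{16}$$
If $\xi$ and $\eta$ are 1-Lipschitz, then $F_\xi$ and $F_\eta$ are $\sqrt{Nv}$-Lipschitz. The eighth-moment bound and conditional Jensen give
$$\|\mathcal C(\xi,\eta)\|_{L^4(P)}\le Cv. \tag{17}$$

*Step 1: $B$ is large on the function $x$.* Let $Y=[X,[X,A]]$. This field is tangent to the isospectral orbits. The function $\mathbb E[F_x\mid\lambda]$ is smooth on $\mathcal H$, has polynomially bounded gradient, and is constant on the orbits. For $F=F_x-\mathbb E[F_x\mid\lambda]$ we therefore have
$$\mathbb E\langle\nabla F,Y\rangle=\mathbb E\langle A,Y\rangle=\mathbb E\,\big|[G,A]\big|^2=\frac1N\sum_{i,j}(a_i-a_j)^2=2Nv .$$

Next, $|Y|\le4\|X\|^2\sqrt{Nv}$. The derivative $\nabla Y$ has operator norm at most $8K\|X\|$, on a space of dimension at most $\beta N^2$. By (14) and (15), $\mathbb E(\nabla^*Y)^2\le CN^2v$. Cauchy–Schwarz now gives $(2Nv)^2\le CN^2v\,B(x,x)$, that is, $B(x,x)\ge2c_1v$ for some $c_1>0$.

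Let $\hat x$ be the function $x$ clipped to $[-R_0,R_0]$, where $R_0=\lceil K_0\rceil+3$. Then $|F_{x-\hat x}|\le N\sqrt v\,(\|G\|-3)_+$, so for large $N$
$$B(\hat x,\hat x)\ge c_1v . \tag{18}$$

*Step 2: $B$ is small on rapidly oscillating functions.* Let $z$ be 1-Lipschitz with $0\le z\le\ell$. Then $z[x,y]^2\le2f_\ell(x-y)$, where $f_\ell(t)=\ell^2/(\ell^2+t^2)$. Put
$$\omega(\ell,N)=\sup_{\|A\|\le K_0}N^{-2}\,\mathbb E\sum_{i,j}f_\ell(\lambda_i-\lambda_j).$$
We claim that
$$\lim_{\ell\to0}\limsup_{N\to\infty}\omega(\ell,N)=0. \tag{19}$$

Let $E$ be the event that more than $\varepsilon N^2$ pairs $i<j$ lie within distance $\delta<1$. The normalising constant of $P_0$ is at least $e^{-CN^2}$, and $|x-y|\le Ce^{(x^2+y^2)/8}$. Bounding the factors of the close pairs by $\delta$ gives $P_0(E)\le e^{CN^2}\delta^{\beta\varepsilon N^2}$.

The density of $A+G$ relative to $G$ has second moment $e^{2D}$, so $P(E)\le e^DP_0(E)^{1/2}$. This tends to zero, uniformly in $A$, if $\delta=\delta(\varepsilon,K_0)$ is small. Then $\limsup_N\omega\le2\varepsilon+\ell^2/\delta^2$, which proves (19).

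We need two bounds on $B(z,z)$. For the field $Y=z(X)$, the quantity $\nabla^*Y$ equals $-\kappa F_z$ plus a function of $\lambda$. Thus (15) gives
$$B(z,z)\le\kappa^{-2}\,\mathbb E(\nabla^*Y)^2\le C(\ell^2+\omega). \tag{20}$$

For small $K$ we use the variance inequality instead:
$$B(z,z)\le\mathrm{Var}F_z\le\frac2\kappa\,\mathbb E\sum_{i,j}f_\ell(\lambda_i-\lambda_j)|\tilde A_{ij}|^2=\frac2\kappa\,\mathbb E\langle A,f_\ell(\mathrm{ad}_X)A\rangle .$$
Here $\mathrm{ad}_X=[X,\cdot]$ is self-adjoint on the space of all matrices, and $\|\mathrm{ad}_X-\mathrm{ad}_G\|\le2K$. Since $f_\ell(t)=\mathrm{Re}\,(1+it/\ell)^{-1}$, the resolvent identity gives
$$\|f_\ell(\mathrm{ad}_X)-f_\ell(\mathrm{ad}_G)\|\le2K/\ell .$$

The eigenvectors of $G$ are Haar distributed and independent of its eigenvalues. In that basis $\mathbb E|\tilde A_{ij}|^2\le2v/N$ for all $i,j$. Off the diagonal this follows by symmetry, and on the diagonal the exact value is $2v/(\beta N+2)$. Hence
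$$B(z,z)\le Cv\,(\omega+K/\ell). \tag{21}$$

By (19) we can choose $\ell_1$, and then $K_1>0$, so that for large $N$ the right side of (21) is at most $c_1v/2$ whenever $K\le K_1$. If $K>K_1$, then $v\ge rK_1^2$, and (20) gives the same bound for a suitable $\ell_2$. We take $\ell_1$ and $\ell_2$ to be reciprocals of integers. In either case there is $\ell\in\{\ell_1,\ell_2\}$ with
$$B(z,z)\le c_1v/2 . \tag{22}$$

*Step 3: two separated moves interact.* Divide $[-R_0,R_0]$ into intervals of length $\ell$, numbered from zero. Let $\xi_n$ rise with slope one across the $n$-th interval, with value $0$ to its left and $\ell$ to its right. Then $\hat x=\sum_n\xi_n-R_0$, while $z=\sum_n(-1)^n\xi_n$ meets the conditions of Step 2.

In $B(\hat x,\hat x)-B(z,z)$ the diagonal terms cancel, and a bounded number of terms remain. By (18) and (22), some pair $n<n'$ has $B(\xi_n,\xi_{n'})\ge c_2v$. Put $\xi=\xi_n-\ell$ and $\eta=\xi_{n'}$. Then
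$$B(\xi,\eta)\ge c_2v, \tag{23}$$
and there is a point $x_0$ such that $\xi=0$ on $[x_0,\infty)$ and $\eta=0$ on $(-\infty,x_0]$.

*Step 4: small moves change the law mildly.* Let $T=\mathrm{id}+\psi/N$, where $\|\psi\|_\infty+\mathrm{Lip}(\psi)\le\rho\le1$. Let $p$ be the Gaussian density of $X$, and set
$$\mathcal L_\psi(X)=\frac{p(T(X))}{p(X)}\prod_iT'(\lambda_i)\prod_{i<j}T[\lambda_i,\lambda_j]^\beta .$$
The products form the Jacobian of $X\mapsto T(X)$, so $\mathbb E\mathcal L_\psi=1$.

Expanding the logarithms shows that $\ln\mathcal L_\psi$ is a term linear in $\psi$ plus a remainder. The remainder consists of $-\kappa|\psi(X)|^2/(2N^2)$ and of $O(N^2)$ terms of size $O(\rho^2/N^2)$. It is therefore $O(\rho^2)$, uniformly in $X$ and $N$. Thus $\mathcal L_\psi\mathcal L_{-\psi}\ge e^{-C\rho^2}$, and
$$\mathbb E\mathcal L_\psi^{-1}\le e^{C\rho^2}\,\mathbb E\mathcal L_{-\psi}=e^{C\rho^2}.$$
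The left side is the second moment of the density of $T(X)$ relative to $X$. By Cauchy–Schwarz, every $F\in L^2(P)$ satisfies
$$|\mathbb EF(T\lambda)-\mathbb EF(\lambda)|\le C\rho\,\|F\|_{L^2(P)} . \tag{24}$$

*Step 5: the mixed difference.* For $s,t\in[0,\tau]$ with $\tau\le\frac13$, let $T_{st}$ be the time-one flow of the vector field $(s\xi+t\eta)/N$. It preserves order and has the form of Step 4 with $\rho=3\tau$. A point to the left of $x_0$ moves with $s$ alone, and a point to the right with $t$ alone. So (16) gives
$$\Gamma(\lambda):=H(T_{\tau\tau}\lambda)-H(T_{\tau0}\lambda)-H(T_{0\tau}\lambda)+H(\lambda)=\frac{\beta^2}4\int_0^\tau\!\!\int_0^\tau\mathcal C(\xi,\eta)(T_{st}\lambda)\,ds\,dt .$$

By (17), (23) and (24), the integrand has mean at least $(c_2-C\tau)v$ and second moment at most $Cv^2$. Fix $\tau$ small enough. Then $\mathbb E\Gamma\ge8c_3v$ for some $c_3>0$, and $\mathbb E\Gamma^2\le Cv^2$. The Paley–Zygmund inequality yields
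$$P(|\Gamma|\ge4c_3v)\ge c_4>0 .$$

For $Q$ of the form (13), $\ln(dQ/dP)$ equals $-H$ plus a sum of functions of one eigenvalue each. Whenever it is finite at the four configurations above, its mixed difference is exactly $-\Gamma$.

Let $S=\{|\ln dQ/dP|\ge c_3v\}$. If $|\Gamma|\ge4c_3v$, then at least one of the four configurations lies in $S$. Applying (24) to the indicator of $S$ gives $c_4\le CP(S)^{1/2}$. Finally, since $v\le K_0^2$,
$$d_{\rm TV}(P,Q)=\frac12\,\mathbb E\Big|\frac{dQ}{dP}-1\Big|\ge\frac12P(S)\,(1-e^{-c_3v})\ge cv .$$

*An example attaining this order.* Return to (12) with $\epsilon\le1$, for which $v=\frac{\epsilon^2}3(1-N^{-2})$ and (14) holds with $K_0=1$, $r=\frac13$. The product formula for $\sinh$ gives
$$h''(x)=\int_0^\infty\cos(ux)\,d\mu(u),\qquad d\mu=2u\sum_{n\ge1}e^{-\pi nu/\epsilon}\,du,$$
and $\mu$ has total mass $\epsilon^2/3$.

Let $\phi(x)=\mathbb E\sum_jh(x-\lambda_j)$, and define a one-body gas by $dQ/dP_0\propto e^{\sum_i\phi(\lambda_i)}$. Its Hamiltonian has Hessian at least $2N/3$ on the convex set of ordered configurations. The logarithmic Sobolev inequality for uniformly convex Hamiltonians [18] bounds the relative entropy by
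$$\mathrm{KL}(P\|Q)\le\frac3{4N}\,\mathbb E\Big|\nabla\ln\frac{dP}{dQ}\Big|^2 .$$

The $i$-th component of this gradient is $\sum_jh'(\lambda_i-\lambda_j)-\phi'(\lambda_i)$. Its absolute value is at most
$$\int_0^\infty u^{-1}\big|\mathrm{tr}\,e^{iuX}-\mathbb E\,\mathrm{tr}\,e^{iuX}\big|\,d\mu(u).$$
The variance inequality gives $\mathrm{Var}(\mathrm{tr}\,e^{iuX})\le u^2$, so this integral has $L^2$ norm at most $\epsilon^2/3$. Hence $\mathrm{KL}\le\frac34(\epsilon^2/3)^2$, and Pinsker's inequality gives $d_{\rm TV}\le\sqrt{\mathrm{KL}/2}\le v$. We have proved:

**Theorem 3.** *Given $K_0,r>0$, there are $c>0$ and $N_0$ such that, whenever (14) holds and $N\ge N_0$, every law $Q$ of the form (13) satisfies*
$$d_{\rm TV}(P,Q)\ \ge\ c\,\frac{q^2\sigma_0^2}{1-q^2}.$$
*For $\beta=2$ and the equally spaced spectrum of (12) with $\epsilon\le1$, there is for every $N\ge2$ a one-body gas with $d_{\rm TV}(P,Q)\le q^2\sigma_0^2/(1-q^2)$.*

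**VI. Discussion.** The linear potential of [3] was introduced to make a saddle point calculation tractable. We have shown that it also solves a minimax problem exactly, at every size and every time. By (4) its error has a definite sign. In applications such as the random landscapes that motivated [3], it gives an upper bound on the probability that a given Hessian has become positive definite at a prescribed later point. That bound is accurate within a factor $e^D$.

Beyond this, the Coulomb gas description improves only at a cost. For a gapped spectrum as in (10), the best uniform error in the rate function is inversely proportional to the number of eigenvalues allowed to interact. Under (14), even a separate potential for each ordered eigenvalue leaves an error of at least order $q^2$ in the probability of some event, however large $N$ is.

The results have three limitations. The lower bound of Theorem 1 uses short intervals, and we do not claim it for a potential fitted to half-lines alone. We have not determined the decay of $\mathcal E_k$ when (10) fails; Eq. (12) shows that it can be much faster. The order $q^2$ in Theorem 3 is shown to be attained for equally spaced spectra with $\beta=2$, and we have not proved a matching upper bound for general initial matrices.
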